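# A Uniform Complementary Slackness Theorem for Bilevel Integer Programs with Few Lower-level Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the bilevel integer complementary slackness theorem of Zhang and Özaltın. Consider a follower with integer variables, finite feasible sets and a fixed number $m$ of constraints with integer coefficients. We show that a single short list of *templates* contains an optimal response for every feasible right-hand side, where a template fixes all but at most $m$ of the variables and slacks. Without upper bounds on the variables, $\tilde O(D)$ templates suffice, where $D$ is the largest absolute minor of the constraint matrix. With arbitrary upper bounds, $\tilde O(V)$ suffice, where $V$ is the sum of the absolute minors. For every matrix, both counts are tight up to polylogarithmic factors in the worst case over objectives and bounds. We obtain two further results when there are no upper bounds. First, $\tilde O(D^2)\le\tilde O(\Delta^{2m})$ affine maps provide optimal responses for all right-hand sides, where $\Delta$ is the largest absolute coefficient. Proximity arguments give an exponent quadratic in $m$. Second, the templates can be computed in $\tilde O(D^2)$ time after near-linear preprocessing, and each evaluation of the bilevel value function then takes $\tilde O(D)$ time.

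**Keywords:** Bilevel Programming; Integer Programming; Complementary Slackness; Value Functions

## 1 Introduction

In a bilevel program, a *leader* commits to a decision and a *follower* answers by solving an optimization problem. When the leader affects only the right-hand side $\beta$ of the follower's constraints $Ay\le\beta$, two functions summarize the lower level. One is the follower's optimal value $\psi(\beta)$. The other is the leader's best payoff $\phi(\beta)$ among the follower's optimal solutions.

For followers with nonnegative integer variables, Zhang and Özaltın [23] extended integer complementary slackness [17] to bilevel integer programs (BIPs); see also [24]. Let $d$ be the leader's payoff vector and $\hat y$ an optimal response to $\beta$. Their theorem shows that every integer vector $0\le y\le\hat y$ is an optimal response to $Ay$, and that

$$\phi(\beta)=d^Ty+\phi(\beta-Ay).\tag{1}$$

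The vectors $y$ allowed in (1) depend on the unknown response, and the residual problem has as many variables as the original. The algorithms built on (1) therefore tabulate $\phi$ over a region that grows with the right-hand sides.

We prove a uniform version of this theorem. The fixed part can be taken from a list that does not depend on $\beta$, and the residual problem has at most $m$ variables, where $m$ is the number of rows of $A$ (Theorem 1). The result also holds with arbitrary upper bounds on the variables. For fixed $m$ and every $A$, it determines the worst-case length of the list up to polylogarithmic factors (Theorem 3). With a longer list, each residual problem is a linear system with at most one solution (Theorem 2).

Earlier constructions of value functions store one entry for each right-hand side or for each minimal vector [20, 22, 23]. Descriptions valid for unbounded sets of right-hand sides begin with Gomory [10], who needed one correction vector per residue class for right-hand sides deep inside a basis cone. Wolsey [21] showed that finitely many corrections handle all right-hand sides. Hoşten and Thomas [11] organized such corrections into standard pairs, and Thomas [19] discusses the problem of bounding their number. Polynomial-size descriptions and bilevel algorithms are known for a fixed number of *variables* [8, 14]. Eisenbrand and Rothvoss [6] describe the parametric integer hull using a triply exponential modulus.

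The work closest to ours is that of Bach et al. [2]. Let $\Delta$ bound the absolute entries of $A$. Using the proximity theorem of [9], they decompose the feasible right-hand sides into $(m\Delta)^{O(m^2)}$ translated monoids with linearly independent generators, and the same argument applies to optimal solutions. This is the best bound in $m$ and $\Delta$ known to us. The earlier normal form of Kopczyński and To [13] also has a quadratic exponent. For fixed $m$ and no upper bounds, we obtain $\tilde O(\Delta^{2m})$ such pieces and $\tilde O(\Delta^m)$ templates. Standard pairs cannot achieve either bound (Remark 2).

For a single right-hand side, Jansen and Rohwedder [12] need time of order $\Delta^{2m}$. Chen et al. [3] lower the exponent to $1.9602m$ with randomization. They also report a bound of Jansen and Schumacher in which $\Delta^{(1+\eta)m}$ is multiplied by a polynomial in the input length. For followers without upper bounds, we spend $\tilde O(n_2+\Delta^{2m})$ time once, where $n_2$ is the number of variables, and then $\tilde O(\Delta^m)$ time per right-hand side (Theorem 4).

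Several of our tools are borrowed. Lexicographic tie-breaking is standard in the algebraic theory of integer programs [19]. Lemma 2(ii) is the pigeonhole argument of [1, 7]. Deng et al. [5] grow the optimal solutions of one-row problems from their supports, as our Algorithm 1 does. The averaging step in Theorem 1(ii) follows Clarkson and Shor [4]. The new ingredient is a packing argument: complementary slackness turns each template into an $m$-dimensional cube of optimal solutions, and the images of these cubes must fit into a small region.

Section 2 sets up the model. Section 3 proves the structural results and the lower bounds. Section 4 constructs the templates, and Section 5 applies them to the leader's problem. Section 6 closes with open questions.

## 2 Model formulation

We study the optimistic discrete bilevel linear program

$$(DBLP):\quad \max\left\{c^Tx+d^Ty \;\middle|\; x\in\{0,1\}^{n_1},\ y\in\operatorname{argmax}\{t^Ty'\mid y'\in S(b-Bx)\}\right\},$$

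where

$$S(\beta)=\{y\in\mathbb Z^{n_2}\mid Ay\le\beta,\ 0\le y_j\le h_j \text{ for all } j\}.$$

All data are integer, $A$ has $m\ge1$ rows, and $h_j\in\{1,2,\dots\}\cup\{\infty\}$. The theorem of [23] concerns the case in which every $h_j$ is infinite. We assume that $S(\beta)$ is finite for every $\beta$, and we put $\mathbf B=\{\beta\in\mathbb Z^m\mid S(\beta)\ne\emptyset\}$. For $\beta\in\mathbf B$, let

$$(\psi(\beta),\phi(\beta))=\operatorname{lexmax}\{(t^Ty,d^Ty)\mid y\in S(\beta)\},$$

and let $opt(\beta)$ be the set of maximizers. Sections 3 and 4 cover the pessimistic case after replacing $d$ by $-d$.

We include slack variables throughout. Put $n=n_2+m$ and $\bar A=[A\ \ I]$, with columns $a_1,\dots,a_n$. The *extension* of $y\in S(\beta)$ is $z=(y,\beta-Ay)$. Slack variables have objective coefficients zero and bounds $h_j=\infty$. For a vector $g$ of upper bounds, let $Z(g)=\{z\in\mathbb Z^n\mid 0\le z\le g\}$. A vector indexed by a subset of $\{1,\dots,n\}$ is padded with zeros when needed.

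Let $D$ be the maximum and $V$ the sum of the absolute values of all square minors of $A$, where the empty minor equals 1. Equivalently, these are the maximum and the sum of $|\det\bar A_J|$ over all sets $J$ of $m$ columns. Every minor of $\bar A$ has absolute value at most $D$. Put

$$\Delta=\max\{1,\max_{i,j}|A_{ij}|\},\qquad s=\lceil4m\log_2(2m\Delta)\rceil.$$

Then

$$s\ge4m,\qquad \Delta\le D\le(m\Delta)^m\le2^{s/4}.\tag{2}$$

Our explicit bounds hold for all $m$. The notation $\tilde O$ treats $m$ as fixed and hides powers of $s$. In running times it also hides a polynomial in $\log n$ and the largest bit length of an input number.

## 3 Complementary slackness for all right-hand sides

We first select one optimal response for each right-hand side and record its properties. We then cover all selected responses by templates and show that the number of templates is nearly optimal.

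### 3.1 Properties of the optimal responses

Write $z\prec z'$ if $(t^Tz,d^Tz,z_1,\dots,z_n)$ is lexicographically smaller than the corresponding vector for $z'$. This is a total order on $\mathbb Z^n$ that is invariant under translation. Define

$$\mathcal O(g)=\{z\in Z(g)\mid \text{no } z'\in Z(g) \text{ has } \bar Az'=\bar Az \text{ and } z\prec z'\},\qquad \mathcal O=\mathcal O(h).$$

The map $\bar A$ is injective on each $\mathcal O(g)$. For $\beta\in\mathbf B$, there is exactly one $z(\beta)\in\mathcal O$ with $\bar Az(\beta)=\beta$, and it is the extension of a member of $opt(\beta)$.

The first lemma is the exchange argument of [23], with the upper bounds allowed to change.

**Lemma 1.** *Let $z\in\mathcal O$ and $z'\in Z(g)$. If $z'\le z$ and $g-z'\le h-z$, then $z'\in\mathcal O(g)$. In particular, if there are no finite upper bounds, every integer vector $0\le z'\le z$ belongs to $\mathcal O$.*

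*Proof.* Otherwise some integer vector $v\succ0$ satisfies $\bar Av=0$ and $-z'\le v\le g-z'$. Then $z+v\in Z(h)$, which contradicts $z\in\mathcal O$. □

For $z\in Z(h)$, the *depth* of coordinate $j$ is $\delta_j(z)=\min\{z_j,h_j-z_j\}$. Let

$$I(z)=\{j\mid\delta_j(z)\ge1\},\qquad U(z)=\{j\mid z_j>h_j/2\}.$$

We call $(I(z),U(z))$ the *signature* of $z$.

**Lemma 2.** *Let $z\in\mathcal O$.*

*(i) No nonzero integer vector $v$ satisfies $\bar Av=0$ and $|v_j|\le\delta_j(z)$ for all $j$.*

*(ii) $|I(z)|\le s$.*

*(iii) The columns $a_j$ with $\delta_j(z)\ge D$ are linearly independent.*

*Proof.* (i) Both $z+v$ and $z-v$ would lie in $Z(h)$, and one of them is larger than $z$ under $\prec$.

(ii) Write $|I(z)|=m\theta$. By (i), distinct subsets of $I(z)$ have distinct column sums. Each coordinate of such a sum takes at most $m\theta\Delta+1$ values. Hence $2^\theta\le m\theta\Delta+1\le m\Delta(\theta+1)$. If $\theta<4$, the claim follows from (2). Otherwise $\theta+1\le2^{3\theta/4}$, which gives $\theta\le4\log_2(m\Delta)$.

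(iii) By Cramer's rule, a minimal dependent set of columns has a nonzero integer dependence with entries of absolute value at most $D$. Now apply (i). □

We also need three standard estimates for lattice points.

**Lemma 3.** *Let $r$ and all $r_j$ be positive integers.*

*(i) The integer vectors $z\in[0,r]^n$ have at most $(r+1)^mV$ distinct images $\bar Az$.*

*(ii) If the columns $a_j$, $j\in J$, are linearly independent, then $\{\sum_{j\in J}\mu_ja_j\mid |\mu_j|\le r_j\}$ contains at most $D\prod_{j\in J}(2r_j+1)$ integer points.*

*(iii) The integer vectors with $\|z\|_1\le r$ have at most $(2r+1)^mD$ distinct images.*

*Proof.* (i) The zonotope $P=\bar A[0,1]^n$ has volume $\sum_{|J|=m}|\det\bar A_J|=V$ [18], and it contains $[0,1]^m$. The unit cubes placed at the distinct images have disjoint interiors and lie in $rP+P=(r+1)P$.

(ii) The columns generate a sublattice of the integer points of their span. Its index is the greatest common divisor of the maximal minors of $\bar A_J$, so it is at most $D$. Within one coset, $\mu_j$ takes at most $2r_j+1$ values.

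(iii) Choose $m$ columns whose determinant has absolute value $D$. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. Now apply (ii). □

**Lemma 4.** *The members of $\mathcal O$ have at most $4^mV$ distinct signatures. If there are no finite upper bounds, they have at most $(2s+1)^mD$.*

*Proof.* Let $g_j=\min\{h_j,3\}$. Given $z\in\mathcal O$, set $z'_j=z_j$ when $h_j\le3$. When $h_j\ge4$, set

$$z'_j=\begin{cases}\min\{\delta_j(z),1\}, & j\notin U(z),\\ 3-\min\{\delta_j(z),1\}, & j\in U(z).\end{cases}$$

Then $z'\le z$ and $g-z'\le h-z$, so $z'\in\mathcal O(g)$ by Lemma 1. The vector $z'$ determines the signature of $z$, and $|\mathcal O(g)|\le4^mV$ by Lemma 3(i).

Without finite bounds, $U(z)=\emptyset$. The indicator vector of $I(z)$ lies in $\mathcal O$ and has at most $s$ ones, so Lemma 3(iii) applies. □

### 3.2 Templates

**Definition 1.** *A template is a pair $(u,J)$ with $J\subseteq\{1,\dots,n\}$, $|J|\le m$, $u\in Z(h)$ and $u_j=0$ for $j\in J$. It covers $z$ if $z_j=u_j$ for all $j\notin J$. It is affine if the columns indexed by $J$ are linearly independent. A family of templates is complete if, for every $\beta\in\mathbf B$, it covers the extension of some member of $opt(\beta)$.*

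Any family that covers $\mathcal O$ is complete. The residual problem of a template is

$$(\psi_J(\gamma),\phi_J(\gamma))=\operatorname{lexmax}\{(t^T\xi,d^T\xi)\mid \xi\in Z(h),\ \operatorname{supp}\xi\subseteq J,\ \bar A\xi=\gamma\},$$

with both values equal to $-\infty$ if it is infeasible.

We begin with the packing estimate for the case without finite bounds. For a positive integer $R$, call $(u,J)$ an *$R$-template* if $|J|=m$, $\|u\|_\infty<2R$ and $|\operatorname{supp}u|\le s-m$. Its *cube* is $\{u+\xi\mid\xi\in\{1,\dots,R\}^J\}$.

**Lemma 5.** *Let $\mathcal F$ be a family of $R$-templates such that $\bar A$ is injective on the union of their cubes. Then $|\mathcal F|\le(5es^2/m)^mD$.*

*Proof.* Each cube has $R^m$ members. Each member has at most $s$ nonzero entries and $\ell_1$-norm at most $2sR$. A vector lies in at most $\binom sm$ cubes, because $J$ is a subset of its support and the choice of $J$ determines $u$. Lemma 3(iii) gives

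$$|\mathcal F|\,R^m\le\binom sm(4sR+1)^mD\le(es/m)^m(5sR)^mD.\qquad\square$$

The scale $R$ cancels in this estimate, and this leads to our main result.

**Theorem 1** (*Uniform bilevel integer complementary slackness*)**.** *The set $\mathcal O$ can be covered by a family $\mathcal T$ of templates with*

*(i) $|\mathcal T|\le s\,(5es^2/m)^m\,D=\tilde O(D)$, if there are no finite upper bounds;*

*(ii) $|\mathcal T|\le s\,(5es/m)^m\,V=\tilde O(V)$, for arbitrary upper bounds.*

*For this family, and for any other complete family, every $\beta\in\mathbf B$ satisfies*

$$(\psi(\beta),\phi(\beta))=\operatorname*{lexmax}_{(u,J)\in\mathcal T}\left(t^Tu+\psi_J(\beta-\bar Au),\ d^Tu+\phi_J(\beta-\bar Au)\right).\tag{3}$$

*Proof.* Every finite pair on the right of (3) is attained by a feasible response, and completeness shows that an optimal response is among those considered. It remains to construct the family.

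We assign to each $z\in\mathcal O$ a set $J$, and we take $u$ equal to $z$ outside $J$. If $|I(z)|\le m$, let $J=I(z)$. This template is determined by the signature of $z$, so Lemma 4 bounds the number of such templates.

If $|I(z)|>m$, let $J$ consist of $m$ coordinates of largest depth. Define the *scale* of $z$ as the power of two $R$ with

$$R\le\max_{j\notin J}\delta_j(z)<2R.$$

All coordinates in $J$, and at least one other, have depth at least $R$. Their columns are dependent, so $R<D$ by Lemma 2(iii). By (2), $R$ is one of the $s-1$ numbers $1,2,\dots,2^{s-2}$. Let $\mathcal F_R$ be the set of templates assigned at scale $R$.

(i) By Lemma 2(ii), each member of $\mathcal F_R$ is an $R$-template. Its cube consists of nonnegative vectors below some $z\in\mathcal O$, so the cube lies in $\mathcal O$ by Lemma 1. Lemma 5 therefore applies to $\mathcal F_R$. Summing over the scales and adding the count from Lemma 4 proves (i).

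(ii) Fix $R$. For each member of $\mathcal F_R$, fix a vector $z\in\mathcal O$ of scale $R$ to which it was assigned. To apply Lemma 1, we need one vector of bounds that suits many templates at once.

Form a random set $N$ by including each index independently with probability $m/s$. Say that a template is *caught* if $N\cap I(z)=J$. By Lemma 2(ii), this has probability at least

$$(m/s)^m(1-m/s)^{s-m}\ge(m/(es))^m.$$

Fix a set $N$ that catches at least this fraction of $\mathcal F_R$, and define

$$g_j=\begin{cases}\min\{h_j,R+1\}, & j\in N,\\ \min\{h_j,4R\}, & j\notin N.\end{cases}$$

For a caught template $(u,J)$ and $\xi\in\{1,\dots,R\}^J$, put

$$z'_j=\begin{cases}\xi_j, & j\in J,\\ \delta_j(z), & j\notin J,\ j\notin U(z),\\ g_j-\delta_j(z), & j\notin J,\ j\in U(z).\end{cases}$$

We first show that $z'\in\mathcal O(g)$. For $j\in J$, we have $h_j\ge2R$, so $g_j=R+1$. Both $z'_j$ and $g_j-z'_j$ then lie between 1 and $R\le\delta_j(z)$. For $j\notin J$, we have $\delta_j(z)=0$ if $j\in N$, and $\delta_j(z)<2R$ otherwise. Hence $\delta_j(z)\le g_j/2$, with strict inequality whenever $g_j<h_j$. In these coordinates the distance to the nearer bound is preserved, and the distance to the other bound does not increase. Lemma 1 now applies.

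Next, $z'$ determines $(u,J,\xi)$. Indeed, $J=\{j\in N\mid 0<z'_j<g_j\}$, and $\xi$ is the restriction of $z'$ to $J$. For $j\notin J$, we have $u_j=z'_j$ if $g_j=h_j$ or $z'_j<g_j/2$. In the remaining case, $u_j=h_j-(g_j-z'_j)$.

All entries of $g$ are at most $4R$, so Lemma 3(i) yields

$$(m/(es))^m\,|\mathcal F_R|\,R^m\le|\mathcal O(g)|\le(4R+1)^mV\le(5R)^mV.$$

Thus $|\mathcal F_R|\le(5es/m)^mV$. Summing over the scales and adding $4^mV$ proves (ii). □

**Remark 1.** *The bound in (ii) does not depend on $h$. A binary follower has at most $2^mV$ distinct vectors $Ay$ by Lemma 3(i), so (ii) brings no saving in that case. It shows that arbitrarily large bounds cost only a polylogarithmic factor more than this count.*

### 3.3 Affine templates

An affine template covers at most one solution of $\bar Az=\beta$, and that solution is given by a fixed affine function of $\beta$. If every $m$ columns of $\bar A$ are independent, all templates in Theorem 1 are affine. In general we pay one more factor of $\tilde O(D)$.

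**Theorem 2.** *The set $\mathcal O$ can be covered by at most $(20s^3)^mDV$ affine templates. If there are no finite upper bounds, $(15s^4)^mD^2$ affine templates suffice.*

*Proof.* By Lemma 4, it is enough to cover the members of $\mathcal O$ with a given signature $(I,U)$ by $(5s^3)^mD$ affine templates. Let $q_j=h_j$ on $U$ and $q_j=0$ elsewhere. Let $E$ be the diagonal matrix with entries $-1$ on $U$ and $1$ elsewhere. Every $z$ with this signature equals $q+E\delta(z)$. Define

$$W=\{w\in\mathbb Z^n_+\mid w\le\delta(z)\text{ for some } z\in\mathcal O\text{ with signature }(I,U)\}.$$

The proof has three steps.

i) *The map $\bar AE$ is injective on $W$.* Suppose that $w,w'\in W$ have the same image and $Ew\prec Ew'$. Take $z\in\mathcal O$ with signature $(I,U)$ and $w\le\delta(z)$. Both $\delta(z)$ and $w'$ are at most $h/2$, so $0\le\delta(z)-w+w'\le h$. Hence $z+E(w'-w)\in Z(h)$. This vector has the same image as $z$ and is larger, a contradiction.

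ii) *Choice of the template.* Given $z$, put $\omega_j=\min\{\delta_j(z),2^{s-1}\}$ for $j\in I$. Choose $J\subseteq I$ so that the vectors $\omega_ja_j$, $j\in J$, form a basis of the span of $\{a_j\mid j\in I\}$ whose parallelepiped has the largest volume. By Cramer's rule, every $j\in I$ satisfies

$$a_j=\sum_{i\in J}\alpha_{ij}a_i,\qquad \omega_j|\alpha_{ij}|\le\omega_i.\tag{4}$$

Assign to $z$ the affine template $(u,J)$ with $u$ equal to $z$ outside $J$.

We claim that $\omega_j=\delta_j(z)$ for $j\in I\setminus J$. Otherwise $\delta_j(z)>\omega_j=2^{s-1}\ge D^2$. Each nonzero $\alpha_{ij}$ is a ratio of two minors of $\bar A$, so $|\alpha_{ij}|\ge1/D$, and (4) gives $\delta_i(z)\ge\omega_i\ge D$. Then (4) is a dependence among columns of depth at least $D$, contrary to Lemma 2(iii).

iii) *Counting.* For $i\in J$, let $R_i$ be the largest power of two not exceeding $\omega_i$. There are at most $s^m$ choices for $J$ and at most $s^m$ choices for $(R_i)_{i\in J}$. Fix both.

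For each template with these data, take a vector $z$ to which it was assigned. Form all $w$ that agree with $\delta(z)$ outside $J$ and have $w_i\in\{1,\dots,R_i\}$ on $J$. These $\prod_iR_i$ vectors lie in $W$, and different templates give different vectors. Each is supported on $I$ and satisfies $w_j\le\omega_j$, by step ii). Thus (4) gives

$$\bar AEw=\sum_{i\in J}\mu_ia_i,\qquad|\mu_i|\le s\,\omega_i\le2sR_i.$$

By step i) and Lemma 3(ii), there are at most $D\prod_i(4sR_i+1)$ such vectors in total. Hence at most $(5s)^mD$ templates have the fixed data, and the result follows. □

The theorem also improves the monoid decompositions of [2, 13]. Here the finiteness of $S(\beta)$ is not needed.

**Corollary 1.** *For any integer matrix $A$, the integral monoid $\{Ay\mid y\in\mathbb Z^{n_2}_+\}$ is a union of at most $(15s^4)^mD^2$ sets of the form $Au+A_J\mathbb Z^J_+$, where $u\in\mathbb Z_+^{n_2}$ and $A_J$ has linearly independent columns.*

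*Proof.* Lemmas 1–4 and Theorem 2 use only that $\prec$ is total and invariant under translation. Take $h=\infty$. Order vectors by preferring a smaller sum of slacks, then a smaller sum of the other entries, and break ties lexicographically. Every element of the monoid has a largest preimage in $\mathbb Z^n_+$, and its slacks are zero. The template assigned to this preimage involves only columns of $A$, so the corresponding set lies in the monoid. □

### 3.4 Lower bounds

Theorem 1 is nearly tight for each individual matrix. The proof adapts Gomory's analysis of right-hand sides deep inside a basis cone [10].

**Theorem 3.** *Let $A$ be an integer matrix.*

*(i) Suppose that there are no finite upper bounds and that all sets $S(\beta)$ are finite. There is a vector $t$ such that, for every $d$, each complete family has at least $D$ templates.*

*(ii) There are a vector $t$ and finite upper bounds on $y$ such that, for every $d$, each complete family has at least $2^{-m}V$ templates.*

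*Proof.* For a basis $J$ of $\bar A$, let $\lambda$ solve $\bar A_J^T\lambda=t_J$, and put $\rho=t-\bar A^T\lambda$. Call $J$ *strict* if every $j\notin J$ has $\rho_j\ne0$, with $\rho_j<0$ whenever $h_j=\infty$. Let $\kappa$ be the sum of $|\det\bar A_J|$ over the strict bases. Suppose that all finite bounds equal $3M$. We claim that a complete family has at least $\kappa$ members when the integer $M$ is large enough.

Assume that it has fewer. Fix a strict basis $J$ and a coset $r+\bar A_J\mathbb Z^m$ in $\mathbb Z^m$, with a representative $r\ge0$ chosen independently of $M$. Put $q_j=3M$ if $\rho_j>0$, and $q_j=0$ otherwise. For $\xi\in\{M,\dots,2M\}^J$, let $\beta=\bar A(q+\xi)+r$. Adding $r$ to the slack coordinates of $q+\xi$ gives a feasible vector for $\beta$. Every feasible $z$ satisfies

$$t^Tz=\lambda^T\beta+\rho^Tq-\sum_{j\notin J}|\rho_j|\,|z_j-q_j|.$$

Comparison with the vector just described bounds $|z_j-q_j|$ for $j\notin J$ in every solution that is optimal for the follower. Solving for the coordinates in $J$ then gives $|z_j-\xi_j|\le\Gamma$ for $j\in J$. Here $\Gamma$ is independent of $M$ and $\xi$, and one constant serves for all bases and cosets.

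A template $(u,J')$ with $J'\ne J$ fixes a coordinate in $J$. It therefore covers an optimal response for at most $(2\Gamma+1)(M+1)^{m-1}$ of the $(M+1)^m$ choices of $\xi$. If $M\ge\kappa(2\Gamma+1)$, some choice must be covered by a template $(u,J)$. This template satisfies $\bar A(u-q)\in r+\bar A_J\mathbb Z^m$. Distinct pairs of a basis and a coset thus require distinct templates. There are $\kappa$ such pairs, which is a contradiction.

For a set $L$ of rows, let $\mathbf 1_L$ be its indicator vector. Let $\mathcal J_L$ be the set of bases whose slack columns are exactly those of the rows outside $L$.

(i) Take a basis $J$ with $|\det\bar A_J|=D$, say $J\in\mathcal J_L$. For $j\le n_2$, set $t_j=\mathbf 1_L^Ta_j$ if $j\in J$, and $t_j=\mathbf 1_L^Ta_j-1$ otherwise. Then $\lambda=\mathbf 1_L$ and $\rho_j=-1$ for all $j\notin J$. Hence $\kappa\ge D$.

(ii) Choose $L$ with $\sum_{J\in\mathcal J_L}|\det\bar A_J|\ge2^{-m}V$. For $j\le n_2$, set $h_j=3M$ and $t_j=\mathbf 1_L^Ta_j+\varepsilon_j$. If $\varepsilon$ is small, every $J\in\mathcal J_L$ has $\lambda_i>0$ for $i\in L$, so its nonbasic slacks have $\rho_j<0$. For a nonbasic $j\le n_2$, the number $\rho_j$ is $\varepsilon_j$ minus a linear form in the other entries of $\varepsilon$. A small rational $\varepsilon$ outside finitely many hyperplanes therefore makes all of $\mathcal J_L$ strict. Scale $t$ to be integer, and then choose $M$. □

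A template may also cover vectors that are not optimal. Standard pairs do not have this freedom, and the next example shows that it is needed.

**Remark 2.** *Covering $\mathcal O$ by sets $u+\mathbb Z_+^J$ contained in $\mathcal O$ can require $\Delta^{m^2/4}/(m/2)!$ sets.* Let $m=2k$ and $\Delta\ge2$. Let the follower maximize $\sum_iy_i+(\Delta^k+1)w_k$ over $y,w\in\mathbb Z_+^k$ subject to

$$y_i\le\beta_i\ \ (1\le i\le k),\qquad \sum_iy_i+\Delta w_1\le\beta_{k+1},\qquad \Delta w_i-w_{i-1}\le\beta_{k+i}\ \ (2\le i\le k).$$

If $\sum_iy_i\ge\Delta^k$, we can lower this sum by $\Delta^k$ and raise each $w_i$ by $\Delta^{k-i}$, which improves the objective. So $y$ is bounded on $\mathcal O$, and it is constant on each set in the cover. On the other hand, for every $\alpha\in\mathbb Z^k_+$ with $\|\alpha\|_1<\Delta^k$, the only optimal solution for $\beta=(\alpha,\|\alpha\|_1,0,\dots,0)$ is $(y,w)=(\alpha,0)$. There are at least $\Delta^{k^2}/k!$ such vectors $\alpha$.

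## 4 Constructing the templates

In this section the follower has no finite upper bounds. We avoid testing membership in $\mathcal O$, because Lemma 5 requires only injectivity, and injectivity can be enforced by comparing two templates at a time.

**Procedure 1.** *Prune a family of $R$-templates.*

Consider each pair of templates once, including a template paired with itself. If both are still present, search their cubes for vectors $z\ne z'$, one from each, with $\bar Az=\bar Az'$. If such vectors exist, delete the template that supplied the smaller vector under $\prec$.

After pruning, $\bar A$ is injective on the union of the remaining cubes. A template whose cube lies in $\mathcal O$ is never deleted.

**Algorithm 1.** *Construct a complete family of templates.*

**Step 0:** (Column elimination) From each set of equal columns of $\bar A$, retain the index whose unit vector is largest under $\prec$.

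**Step 1:** (Supports) Set $\Sigma=\{0\}$ and repeat the following $s$ times. Insert $w+e_j$ for every current $w\in\Sigma$ and every retained $j$ with $w_j=0$. Then keep only the largest vector with each image under $\bar A$.

**Step 2:** (Small supports) Output $(0,\operatorname{supp}w)$ for every $w\in\Sigma$ with at most $m$ ones.

**Step 3:** (Scales) For each $R\in\{1,2,4,\dots,2^{s-2}\}$, do the following.

(3a) Let $\mathcal F$ consist of all $(w-\mathbf 1_J,J)$ with $w\in\Sigma$, $J\subseteq\operatorname{supp}w$ and $|J|=m$.

(3b) Perform one round for each $\ell=0,\dots,\log_2R$ and each $i=1,\dots,s$. In this round, copy every current $(u,J)\in\mathcal F$ for which $u$ has at least $i$ nonzero entries, and add $2^\ell$ to the $i$th nonzero entry of the copy. Insert the copy if that entry stays below $2R$. End the round by applying Procedure 1.

(3c) Output $\mathcal F$.

**Theorem 4.** *Let $m$ be fixed, and suppose that there are no finite upper bounds. Algorithm 1 runs in $\tilde O(n_2+D^2)$ time and returns a complete family that satisfies the bound of Theorem 1(i). Given this family and any $\beta\in\mathbb Z^m$, one can compute $\psi(\beta)$, $\phi(\beta)$ and the nonzero entries of a member of $opt(\beta)$, or detect infeasibility, in $\tilde O(D)$ time.*

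*Proof.* No member of $\mathcal O$ uses an index discarded in Step 0, since replacing it by the retained index gives a larger vector. By Lemma 1 and induction, after $k$ repetitions of Step 1 the set $\Sigma$ contains every binary member of $\mathcal O$ with at most $k$ ones. By Lemma 2(ii), it finally contains the indicator vector of the support of every $z\in\mathcal O$. Step 2 therefore covers all $z\in\mathcal O$ with at most $m$ nonzero entries.

Let $(u,J)$ be assigned to any other $z\in\mathcal O$ in the proof of Theorem 1, at scale $R$. Step (3a) creates $(\mathbf 1_{\operatorname{supp}u},J)$. The template $(u,J)$ is reached from it by adding the binary digits of the numbers $u_j-1$, $j\in\operatorname{supp}u$, in the order of Step (3b). The cube of every intermediate template consists of nonnegative vectors below $z$, so it lies in $\mathcal O$ and is never pruned. Hence $(u,J)$ is output.

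By Lemma 3(iii), at most $3^mD$ indices are retained, and $|\Sigma|\le(2s+1)^mD$ after each repetition. Lemma 5 bounds $|\mathcal F|$ after each round. This proves the size bound. Moreover, $\mathcal F$ starts with $\tilde O(D)$ members and at most doubles within a round. The at most $s^3$ rounds thus examine $\tilde O(D^2)$ pairs in total.

To examine a pair, choose a coordinate in which $z$ and $z'$ differ, and the sign of the difference. This gives at most $4s$ integer feasibility problems in $2m$ variables. Integer programs with a fixed number of variables are solvable in polynomial time [15], so each pair costs $\tilde O(1)$. With sorting and sparse storage of vectors, Step 0 takes $\tilde O(n_2)$ time and Step 1 takes $\tilde O(D^2)$ time.

Finally, evaluating (3) requires at most two integer programs in at most $m$ variables for each template. □

## 5 A cutting-plane algorithm

The branch-and-cut algorithm of [23] is finite because the leader has finitely many decisions. Affine templates give a bound on the number of cuts that does not depend on the leader's data. We again allow arbitrary upper bounds.

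An affine template *applies* at $\beta$ if it covers some $z\in Z(h)$ with $\bar Az=\beta$. Denote this vector by $z^{u,J}(\beta)$. Every bilevel feasible point satisfies

$$(u,J)\text{ applies at } b-Bx\quad\Longrightarrow\quad t^Ty\ge t^Tz^{u,J}(b-Bx).\tag{5}$$

The premise consists of linear constraints and congruences in $x$. These cuts extend the value function cuts of Lozano and Smith [16], each of which uses one fixed response.

**Algorithm 2.** *Solve the DBLP with template cuts.*

**Step 0:** (Initialization) Start with no cuts.

**Step 1:** (Relaxation) Maximize $c^Tx+d^Ty$ over $x\in\{0,1\}^{n_1}$ and $y\in S(b-Bx)$, subject to the current cuts. If there is no solution, report infeasibility. Otherwise let $(x,y)$ be optimal and put $\beta=b-Bx$.

**Step 2:** (Separation) Compute $z(\beta)$. If $t^Ty=\psi(\beta)$, return $(x,y)$. Otherwise add the cut (5) for the template assigned to $z(\beta)$ in the proof of Theorem 2, and go to Step 1.

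**Theorem 5.** *Algorithm 2 solves the DBLP after adding at most $(20s^3)^mDV$ cuts. If there are no finite upper bounds, it adds at most $(15s^4)^mD^2$ cuts.*

*Proof.* Step 1 solves a relaxation of the DBLP, and any returned point is bilevel feasible, so the answer is correct. A template chosen in Step 2 applies at $\beta$ and gives $z(\beta)$. The current point violates its cut, so the template has not been used before. Theorem 2 bounds the number of these templates. □

Theorem 5 counts iterations. It does not bound the time needed to solve the relaxations.

## 6 Conclusions

We have shown that bilevel integer complementary slackness can be made uniform over all right-hand sides. For fixed $m$, a list of $\tilde O(D)$ templates reduces every lower-level problem without upper bounds to problems in at most $m$ variables. With arbitrary bounds, $\tilde O(V)$ templates suffice. In the worst case over objectives and bounds, both counts are optimal for every matrix up to polylogarithmic factors.

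Three questions remain open. Without upper bounds, the worst-case number of affine templates lies between $D$ and $\tilde O(D^2)$, and we have not closed this gap. Algorithm 1 treats only followers without upper bounds, and a comparable construction for Theorem 1(ii) would be useful. Finally, our logarithmic factors grow quickly with $m$, and we have not tested how many templates practical instances need.
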